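\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm d}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\Was}{\mathcal W}
\newcommand{\F}{\mathcal F_0}
\newcommand{\Pac}{\mathcal P_{2,\mathrm{ac}}}
\newcommand{\CLSI}{C_{\mathsf{LSI}}}
\newcommand{\mmid}{\,\Vert\,}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\deq}{\coloneqq}

\title{Short Proofs for the Mean-Field Stationary Distribution\\ via Triangular Transport}
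\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sharp propagation of chaos theorem of Kook, Zhang, Chewi, Erdogdu and Li: under a log-Sobolev inequality and weak interaction, $k$ out of $N$ particles at equilibrium are within $\KL$ divergence $dk^2/N^2$ of independent draws from the mean-field limit. We transport the particles to independent ones, one at a time. This gives a contraction for the score of a single particle, and the theorem follows by summing a geometric series. The proof works up to the optimal interaction threshold and gives the optimal leading constant. The same coupling also gives a short proof of the uniform-in-$N$ log-Sobolev inequality of those authors, with a dimension-free constant.
\end{abstract}

\section{Introduction}

Given a confinement $V:\R^d\to\R$, an even interaction $W:\R^d\to\R$ and a noise level $\sigma>0$, a stationary law of the McKean--Vlasov diffusion is a solution of
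\begin{align}\label{eq:pi}
\pi(x)\propto\exp\Bigl(-\frac{2}{\sigma^2}\,V(x)-\frac{2}{\sigma^2}\int W(x-\cdot)\,\D\pi\Bigr)\,.
\end{align}
This equation is implicit. To sample from $\pi$, Kook, Zhang, Chewi, Erdogdu and Li~\cite{Koo24} therefore run a standard sampler on the explicit $N$-particle measure
\begin{align}\label{eq:mu}
\mu^{1:N}(x^{1:N})\propto\exp\Bigl(-\frac{2}{\sigma^2}\sum_{i=1}^N V(x^i)-\frac{2}{\sigma^2\,(N-1)}\sum_{i<j}W(x^i-x^j)\Bigr)
\end{align}
and keep the first $k$ particles. Their main bias estimate~\cite[Theorem 3]{Koo24} states that, for weak interactions, the law $\mu^{1:k}$ of these particles satisfies $\KL(\mu^{1:k}\mmid\pi^{\otimes k})=\widetilde{\mathcal O}(dk^2/N^2)$.

Their proof, which follows~\cite{Lac22,LL23}, has several stages. It derives a hierarchy of inequalities for the marginal entropies. The coefficients tend to $1$ as $k$ grows, so their products have to be estimated. The source terms involve three-particle correlations under $\mu^{1:N}$, so the hierarchy is first solved for $k=3$. This only gives the order $k^3/N^2$, and the hierarchy is then solved again with an improved source term.

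We replace these stages by one inequality. Let $a_k^2$ be the Fisher information of $\mu^{1:k}$ relative to $\pi^{\otimes k}$, divided by $k$. We show that
\begin{align}\label{eq:intro}
a_k\le\theta\,a_{k+1}+\text{const}\cdot\frac{\sqrt{k-1}}{N-1}\,,
\end{align}
where $\theta<1$ measures the strength of the interaction and does not depend on $k$. The first term is the cost of replacing the other particles by independent samples from $\pi$. The second is the standard deviation of the resulting sum of orthogonal terms.

\subsection{Contributions and Organization}

\paragraph{Sharp propagation of chaos.}
Theorem~\ref{thm:chaos} is our main result. Under the hypotheses of~\cite[Theorem 3]{Koo24}, which amount to $\theta\le1/\sqrt6$, it gives $\KL(\mu^{1:k}\mmid\pi^{\otimes k})\le dk^2/N^2$ for all $N\ge2$, with no logarithm. It also covers every $\theta<1$. The proof needs no correlation estimate, no quantitative moment bound or functional inequality for $\mu^{1:N}$, and no bootstrap.

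\paragraph{Uniform log-Sobolev inequality.}
The other result highlighted in~\cite{Koo24} is a uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy~\cite[Corollary 25]{Koo24}. Theorem~\ref{thm:lsi} proves it with a dimension-free, singly exponential constant in place of a doubly exponential one. The proof compares entropies directly. It uses no propagation of chaos, heat flow or defective inequality.

\medskip
In \S\ref{sec:background} we list the classical facts we use and construct the coupling. The results are stated in \S\ref{sec:results} and proved in \S\ref{app:chaos} and \S\ref{app:lsi}, which are independent of each other. No result of~\cite{Koo24} is used.

\subsection{Related Work}

\paragraph{Sharp rates at stationarity.}
The rate $k^2/N^2$ for continuous mean-field Gibbs measures is due to Lacker~\cite{Lac22}. So is the idea of linking levels $k$ and $k+1$ through the score of the marginal and functional inequalities for $\pi$, and we start from the same score formula. See~\cite{LL23,AL26} for dynamical results and~\cite{Zha26} for R\'enyi divergences.

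The other closest work is that of Ren and Wang~\cite{RW24}, who also study the law of one particle given the preceding ones. They analyze a hierarchy involving second differences of the entropies, and they reach strong interactions that Theorem~\ref{thm:chaos} does not cover. Their argument requires a non-linear log-Sobolev inequality and transport inequalities for the conditional laws of $\mu^{1:N}$. For Lipschitz forces without displacement convexity, they obtain the latter by proving and tightening a defective $N$-particle Talagrand inequality.

Coupling one coordinate at a time is the device by which Marton and Talagrand tensorized transport inequalities~\cite{Mar96,Tal96}. Our contribution is to insert this coupling into the score formula, which yields~\eqref{eq:intro}.

\paragraph{Uniform log-Sobolev inequalities.}
The proof in~\cite{Koo24} combines reverse heat flow estimates with propagation of chaos for tilted measures. Chewi, Nitanda and Zhang~\cite{CNZ24} refined it to a singly exponential bound. Their result holds for all $N$ and provides a Lipschitz transport map from the Gaussian; ours does neither. Wang~\cite{Wan24} instead tightens a defective log-Sobolev inequality from~\cite{CRW22} by means of a separate Poincar\'e inequality. For general convex energies, both constants depend on $d$. Non-convex energies are treated in~\cite{Mon24,BBD25}, and~\cite{DGR26} identifies the limiting constant for pairwise interactions on the torus.

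Our argument builds on that of Ascolani, Lavenant and Zanella~\cite{ALZ24}, who prove approximate tensorization of entropy for strongly log-concave measures by moving one block at a time along a triangular map. The entropy comparison~\eqref{eq:entropy} is their idea. What we add is a way to dispense with log-concavity: we use a Brenier map within each block, so that Talagrand's inequality for the conditional laws absorbs the error. The resulting Proposition~\ref{prop:criterion} is a log-Sobolev counterpart of the spectral gap criterion used in~\cite{Led01,GLWZ22,Wan24}. Unlike the criterion of~\cite{OR07}, it bounds the interaction from one side only.

\section{Background and Notation}\label{sec:background}

We write $\mathcal P_2$ for the probability measures with finite second moment, and $\Pac$ for those that also have a density. A measure and its density share a symbol. Superscripts index particles: $x^{1:k}=(x^1,\dotsc,x^k)$, and $x^{-i}$ is $x^{1:N}$ without $x^i$. Accordingly, $\mu^{i|1:i-1}$ and $\mu^{i|-i}$ are conditional laws of the $i$-th particle. We write $\Was_p$ for the Wasserstein distance, $\norm Z_{L^2}\deq(\E\norm Z^2)^{1/2}$, and
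\[
\KL(\nu\mmid\pi)\deq\E_\nu\log\frac\nu\pi\,,\qquad
\FI(\nu\mmid\pi)\deq\E_\nu\Bigl[\bigl\lVert\nabla\log\frac\nu\pi\bigr\rVert^2\Bigr]\,.
\]

\begin{definition}[Log-Sobolev Inequality]
We say that $\pi\in\Pac(\R^d)$ satisfies a log-Sobolev inequality with constant $C$ if
\begin{align}\label{eq:lsi}\tag{LSI}
\KL(\nu\mmid\pi)\le\frac C2\,\FI(\nu\mmid\pi)\qquad\text{for all }\nu\in\Pac(\R^d)\,.
\end{align}
The least such constant is denoted by $\CLSI(\pi)$.
\end{definition}

We use three classical consequences of~\eqref{eq:lsi}. The first is Talagrand's inequality~\cite{OV00,BGL01},
\begin{align}\label{eq:ti}\tag{TI}
\Was_2^2(\nu,\pi)\le2C\,\KL(\nu\mmid\pi)\,.
\end{align}
The other two come from the Poincar\'e inequality and Herbst's argument~\cite[Propositions 5.1.3 and 5.4.1]{BGL14}: for $Z\sim\pi$,
\begin{align}\label{eq:moments}
\E\norm{Z-\E Z}^2\le Cd\,,\qquad\E\exp(c\,\norm Z^2/2)<\infty\quad\text{for all }c<1/C\,.
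\end{align}

\subsection{The Triangular Coupling}

Brenier's theorem states that for $p\in\Pac(\R^d)$ and $q\in\mathcal P_2(\R^d)$, some gradient of a convex function pushes $p$ to $q$, and that any such map is optimal for $\Was_2(p,q)$~\cite[Theorem 2.12]{Vil03}. Applying it to one particle after another gives the block version of the Knothe--Rosenblatt coupling.

\begin{lemma}[Triangular Coupling]\label{lem:coupling}
Let $X^{1:N}$ have a law in $\Pac(\R^{d\times N})$, and let $\gamma\in\Pac(\R^{d\times N})$. There is $Y^{1:N}\sim\gamma$ such that, for each $i\in[N]$:
\begin{enumerate}
\item[(a)] $Y^i=\nabla\varphi_i(X^i)$ for a convex function $\varphi_i$ determined by $X^{1:i-1}$;
\item[(b)] the law of $Y^i$ given $X^{1:i-1}$ is $\gamma^{i|1:i-1}(\cdot\mid Y^{1:i-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $Y^{1:i-1}$ has been defined as a function of $X^{1:i-1}$. Let $\nabla\varphi_i$ be the Brenier map from the law of $X^i$ given $X^{1:i-1}$ to $\gamma^{i|1:i-1}(\cdot\mid Y^{1:i-1})$. Optimal plans can be chosen measurably in their marginals~\cite[Corollary 5.22]{Vil09}, so $Y^i$ is almost surely a measurable function of $X^{1:i}$. By (b) and induction, $Y^{1:i}\sim\gamma^{1:i}$.
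\end{proof}

\section{Main Results}\label{sec:results}

\subsection{Bias Control in the Pairwise Setting}

Let $W$ be even, let $\pi\in\Pac(\R^d)$ solve~\eqref{eq:pi}, and let $\mu^{1:N}$ be given by~\eqref{eq:mu}.

\begin{assumption}\label{as:smooth}
The functions $V$ and $W$ are $C^1$, and $\nabla W$ is $\beta_W$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:lsi}
The constant $\CLSI(\pi)$ is finite.
\end{assumption}
\begin{assumption}\label{as:weak}
The interaction strength $\theta\deq2\beta_W\CLSI(\pi)/\sigma^2$ is less than $1$.
\end{assumption}

\begin{remark}
These are implied by Assumptions 1--3 of~\cite{Koo24}. In particular, the condition $\sigma^4/(8\beta_W^2\CLSI^2(\pi))\ge3$ imposed there is exactly $\theta\le1/\sqrt6$.
\end{remark}

\begin{theorem}[Sharp Propagation of Chaos]\label{thm:chaos}
Let Assumptions~\ref{as:smooth}--\ref{as:weak} hold, and put $\tau\deq\theta/(1-\theta)$. For all $N\ge2$ and $k\in[N]$,
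\begin{align}\label{eq:main}
\KL(\mu^{1:k}\mmid\pi^{\otimes k})\le\frac{\tau^2d\,k\,(k-1+2\tau)}{4\,(N-1)^2}\,,\qquad
\FI(\mu^{1:k}\mmid\pi^{\otimes k})\le\frac{\tau^2d\,k\,(k-1+\tau)}{\CLSI(\pi)\,(N-1)^2}\,.
\end{align}
In particular, if $\theta\le1/\sqrt6$, then $\KL(\mu^{1:k}\mmid\pi^{\otimes k})\le dk^2/N^2$, which is less than $\varepsilon^2$ once $N>k\sqrt d/\varepsilon$.
\end{theorem}

The proof is in \S\ref{app:chaos}. Neither the leading constants nor the range of $\theta$ can be improved.

\begin{example}[Gaussian Case]\label{ex:gaussian}
Take $\sigma^2=2$, $V=\frac{1-\theta}2\norm\cdot^2$ and $W=\frac\theta2\norm\cdot^2$, so that $\pi=\mathcal N(0,I_d)$ and $\CLSI(\pi)=1$. For fixed $\theta\in(0,1)$, the ratio of the two sides of each inequality in~\eqref{eq:main} tends to $1$ as $k\to\infty$ with $k/N\to0$; see \S\ref{app:gaussian}. At $\theta=1$, the same $\pi$ still solves~\eqref{eq:pi}, but~\eqref{eq:mu} cannot be normalized.
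\end{example}

\subsection{Isoperimetry in the General Setting}

Now let $\F:\mathcal P_2(\R^d)\to\R$ have a first variation $\delta\F(\nu,\cdot)\in C^1(\R^d)$ at every $\nu$. This means that $t\mapsto\F((1-t)\,\nu+t\,\nu')$ has right derivative $\int\delta\F(\nu,\cdot)\,\D(\nu'-\nu)$ at $t=0$. For $\lambda>0$, the $N$-particle mean-field Langevin dynamics has the stationary law
\begin{align}\label{eq:mu_general}
\mu^{1:N}(x^{1:N})\propto\exp\Bigl(-\frac{2N}{\sigma^2}\,\F(\rho_{x^{1:N}})-\frac\lambda{\sigma^2}\,\norm{x^{1:N}}^2\Bigr)\,,\qquad\rho_{x^{1:N}}\deq\frac1N\sum_{i=1}^N\delta_{x^i}\,.
\end{align}
The next three conditions are Assumptions 5, 6 and 8 of~\cite{Koo24}. As in that paper, they are applied to empirical measures, so we state them for all $\nu,\nu'\in\mathcal P_2(\R^d)$ and $x,y\in\R^d$.

\begin{assumption}\label{as:convex}
The function $t\mapsto\F((1-t)\,\nu+t\,\nu')$ is convex on $[0,1]$.
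\end{assumption}
\begin{assumption}\label{as:fsmooth}
For some $\beta>0$, we have $\norm{\nabla\delta\F(\nu,x)-\nabla\delta\F(\nu',y)}\le\beta\,(\norm{x-y}+\Was_1(\nu,\nu'))$.
\end{assumption}
\begin{assumption}\label{as:bounded}
For some $B<\infty$, we have $\norm{\nabla\delta\F(\nu,x)}\le B$.
\end{assumption}

\begin{theorem}[Uniform Log-Sobolev Inequality]\label{thm:lsi}
Under Assumptions~\ref{as:convex}--\ref{as:bounded}, the measure~\eqref{eq:mu_general} satisfies
\[
\CLSI(\mu^{1:N})\le\frac{2\sigma^2}\lambda\exp\Bigl(\frac{2B^2}{\lambda\sigma^2}\Bigr)\qquad\text{whenever}\qquad N\ge\frac{4\beta}\lambda\exp\Bigl(\frac{2B^2}{\lambda\sigma^2}\Bigr)\,.
\]
\end{theorem}

For comparison, \cite[Corollary 25]{Koo24} requires $N\gtrsim\frac{\beta d}\lambda\exp\frac{8B^2}{\lambda\sigma^2}$ and gives a constant of order
$\frac{\sigma^2}\lambda\exp\bigl(\mathcal O\bigl(\frac{B^2}{\lambda\sigma^2}+\frac{\beta d}\lambda\exp\frac{16B^2}{\lambda\sigma^2}\bigr)\bigr)$.

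We deduce Theorem~\ref{thm:lsi} from a general criterion; both are proved in \S\ref{app:lsi}. For $x,y\in\R^{d\times N}$, let $(x^{-i},y^i)$ denote $x$ with its $i$-th particle replaced by $y^i$.

\begin{proposition}[From One Particle to $N$]\label{prop:criterion}
Let $\mu=e^{-H}\in\Pac(\R^{d\times N})$, where $H$ is locally Lipschitz and $|H|$ grows at most quadratically. Suppose that every conditional law $\mu^{i|-i}(\cdot\mid x^{-i})$ satisfies~\eqref{eq:lsi} with constant $\overline C$, and that for some $\eta\in(0,1/\overline C)$,
\begin{align}\label{eq:onesided}
\sum_{i=1}^N\bigl(H(x^{-i},y^i)-H(x)\bigr)\le H(y)-H(x)+\frac\eta2\,\norm{y-x}^2\qquad\text{for all }x,y\in\R^{d\times N}\,.
\end{align}
Then $\CLSI(\mu)\le\overline C/(1-\eta\overline C)$.
\end{proposition}

\section{Conclusion}

The sharp bias bound and the uniform log-Sobolev inequality of~\cite{Koo24} both follow from a triangular coupling and Talagrand's inequality for a single particle. Theorems~\ref{thm:chaos} and~\ref{thm:lsi} can be substituted for the original statements in the sampling guarantees of that paper. Our proof of~\eqref{eq:intro} uses the explicit form of the stationary density, and we do not know whether it has an equally short analogue along the dynamics.

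\appendix

\section{The Finite-Particle Error}\label{app:chaos}

Write $C\deq\CLSI(\pi)$, $U\deq2W/\sigma^2$ and $L\deq2\beta_W/\sigma^2$, so that $\theta=LC$. Define the centered force
\[
b(x,y)\deq\nabla U(x-y)-\int\nabla U(x-\cdot)\,\D\pi\,.
\]
For each $x$, the map $b(x,\cdot)$ is $L$-Lipschitz and has mean zero under $\pi$. Hence, by~\eqref{eq:moments},
\begin{align}\label{eq:variance}
\int\norm{b(x,\cdot)}^2\,\D\pi=\frac12\iint\norm{b(x,y)-b(x,y')}^2\,\pi(\D y)\,\pi(\D y')\le L^2Cd\,.
\end{align}

\subsection{Proof of Theorem~\ref{thm:chaos}}

\paragraph{The score of one particle.}
Let $X^{1:N}\sim\mu^{1:N}$ and $f_k\deq\mu^{1:k}/\pi^{\otimes k}$, with $f_0\deq1$. By~\eqref{eq:pi} and~\eqref{eq:mu}, $-\nabla_{x^1}\log f_N=\frac1{N-1}\sum_{j=2}^Nb(x^1,x^j)$. Differentiating $f_k=\int f_N\,\D\pi^{\otimes(N-k)}$ therefore gives
\begin{align}\label{eq:score}
-\nabla_{x^1}\log f_k(X^{1:k})=\E\Bigl[\frac1{N-1}\sum_{j=2}^Nb(X^1,X^j)\Bigm|X^{1:k}\Bigr]\,.
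\end{align}
Let $a_k$ be the $L^2$ norm of~\eqref{eq:score}. By conditional Jensen, $a_1\le\dotsb\le a_N$. We set $a_k\deq a_N$ for $k>N$. The differentiation under the integral and the finiteness of $a_N$ are checked in \S\ref{app:integrability}.

The function $f_k$ is symmetric, and $\mu^{k|1:k-1}$ has density $f_k/f_{k-1}$ with respect to $\pi$. Thus, for $k\in[N]$,
\begin{align}\label{eq:ak}
a_k^2=\frac1k\,\FI(\mu^{1:k}\mmid\pi^{\otimes k})=\E\,\FI\bigl(\mu^{k|1:k-1}(\cdot\mid X^{1:k-1})\bigm\Vert\pi\bigr)\,.
\end{align}

\paragraph{The coupling.}
Let $Y^{1:N}$ be given by Lemma~\ref{lem:coupling} with $\gamma=\pi^{\otimes N}$. Then $Y^j$ is a function of $X^{1:j}$. Given $X^{1:j-1}$, it has law $\pi$ and is optimally coupled with $X^j$. Together, \eqref{eq:ti} and~\eqref{eq:lsi} give $\Was_2^2(\cdot,\pi)\le C^2\,\FI(\cdot\mmid\pi)$, so~\eqref{eq:ak} yields
\begin{align}\label{eq:cost}
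\norm{b(X^1,X^j)-b(X^1,Y^j)}_{L^2}\le L\,\norm{X^j-Y^j}_{L^2}\le\theta\,a_j\,.
\end{align}
Moreover, $\E[b(X^1,Y^j)\mid X^{1:j-1}]=0$ for $j\ge2$. These vectors are therefore martingale differences, hence orthogonal in $L^2$, and~\eqref{eq:variance} yields
\begin{align}\label{eq:orthogonal}
\Bigl\lVert\sum_{j=2}^kb(X^1,Y^j)\Bigr\rVert_{L^2}\le L\sqrt{Cd\,(k-1)}\,.
\end{align}

\paragraph{The contraction.}
By exchangeability, each $X^j$ with $j>k$ in~\eqref{eq:score} can be replaced by $X^{k+1}$ without changing the conditional expectation. The average then consists of $N-1$ terms $b(X^1,X^j)$, all with $j\le k+1$. Now replace each of them by $b(X^1,Y^j)$. By~\eqref{eq:cost} and the monotonicity of $(a_j)$, this changes~\eqref{eq:score} by at most $\theta a_{k+1}$ in $L^2$. After the replacement, the terms with $j=k+1$ have conditional mean zero, and the others are functions of $X^{1:k}$. What remains is $\frac1{N-1}\sum_{j=2}^kb(X^1,Y^j)$. By~\eqref{eq:orthogonal},
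\begin{align}\label{eq:contraction}
a_k\le\theta\,a_{k+1}+\frac{L\sqrt{Cd}}{N-1}\,\sqrt{k-1}\,.
\end{align}
This argument includes $k=N$, where there are no terms with $j>k$. Hence~\eqref{eq:contraction} also holds for $k>N$.

\paragraph{Summation.}
Since $(a_k)$ is bounded and $\theta<1$, we may iterate~\eqref{eq:contraction}:
\[
a_k\le\frac{L\sqrt{Cd}}{N-1}\sum_{m\ge0}\theta^m\sqrt{k-1+m}\le\frac{L\sqrt{Cd}}{N-1}\,\frac{\sqrt{k-1+\tau}}{1-\theta}=\frac\tau{N-1}\sqrt{\frac{d\,(k-1+\tau)}C}\,.
\]
The second step is Jensen's inequality for the probability weights $(1-\theta)\,\theta^m$, whose mean is $\tau$. By~\eqref{eq:ak}, this is the Fisher information bound in~\eqref{eq:main}. The chain rule for $\KL$, \eqref{eq:lsi} and~\eqref{eq:ak} then give
\[
\KL(\mu^{1:k}\mmid\pi^{\otimes k})\le\frac C2\sum_{j=1}^ka_j^2\le\frac{\tau^2d\,k\,(k-1+2\tau)}{4\,(N-1)^2}\,.
\]
If $\theta\le1/\sqrt6$, then $\tau^2\le1/2$ and $k-1+2\tau\le2k$, so the right side is at most $dk^2/(4\,(N-1)^2)\le dk^2/N^2$. \qed

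\subsection{Integrability}\label{app:integrability}

Let $Z,Z'\sim\pi$ be independent. Put $r(x)\deq\E\norm{x-Z}\le\norm x+\E\norm Z$ and
\[
\overline U(x,y)\deq\E\bigl[U(x-y)-U(x-Z')-U(Z-y)+U(Z-Z')\bigr]\,.
\]
By~\eqref{eq:pi} and~\eqref{eq:mu}, $f_N\propto e^{-G}$ with $G\deq\frac1{N-1}\sum_{i<j}\overline U(x^i,x^j)$. Since $\nabla U$ is $L$-Lipschitz, the expression in brackets is at most $L\,\norm{x-Z}\,\norm{y-Z'}$ in absolute value. Hence $|\overline U(x,y)|\le L\,r(x)\,r(y)$ and $|G|\le\frac L2\sum_ir(x^i)^2$.

As $L<1/C$, \eqref{eq:moments} shows that $\exp(\frac L2\sum_ir(x^i)^2)$ times any polynomial is integrable under $\pi^{\otimes N}$. So $\mu^{1:N}$ is well defined and has moments of all orders. Since $\nabla G$ grows at most linearly, $a_N$ is finite, and dominated convergence justifies~\eqref{eq:score}.

\section{The Uniform Log-Sobolev Inequality}\label{app:lsi}

\subsection{Proof of Proposition~\ref{prop:criterion}}

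Let $\nu\in\Pac(\R^{d\times N})$. We may assume that $\KL(\nu\mmid\mu)<\infty$; the general case follows by truncating $\nu/\mu$ at level $n$, normalizing, and letting $n\to\infty$. Let $X\sim\nu$, and let $Y\sim\mu$ be given by Lemma~\ref{lem:coupling}.

Let $p_i$ and $q_i$ be the laws of $X^i$ and $Y^i$ given $X^{-i}$, and let $m_i\deq\mu^{i|-i}(\cdot\mid X^{-i})$. Set
\[
\mathsf P_i\deq\E\,\KL(p_i\mmid m_i)\,,\qquad\mathsf Q_i\deq\E\,\KL(q_i\mmid m_i)\,.
\]
We write $h$ for differential entropy and $I$ for mutual information. Thus $\KL(\nu\mmid\mu)=\E H(X)-h(X)$ and $0=\E H(Y)-h(Y)$. Both $X$ and $Y$ have finite entropy and finite second moment, so by the chain rule all conditional entropies among the particles of $X$, or among those of $Y$, are finite.

\paragraph{Entropy.}
Given $X^{1:i-1}$, the vector $Y^i$ is a function of $X^i$. By data processing,
\[
I(Y^i;X^{i+1:N}\mid X^{1:i-1})\le I(X^i;X^{i+1:N}\mid X^{1:i-1})<\infty\,.
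\]
By Lemma~\ref{lem:coupling}(b), $h(Y^i\mid X^{1:i-1})=h(Y^i\mid Y^{1:i-1})$. Hence $h(Y^i\mid X^{-i})$ is finite, and the last display reads
\[
h(Y^i\mid Y^{1:i-1})-h(Y^i\mid X^{-i})\le h(X^i\mid X^{1:i-1})-h(X^i\mid X^{-i})\,.
\]
Summing over $i$ and using the chain rule,
\begin{align}\label{eq:entropy}
h(Y)-h(X)\le\sum_{i=1}^N\bigl(h(Y^i\mid X^{-i})-h(X^i\mid X^{-i})\bigr)\,.
\end{align}

\paragraph{Energy.}
We have $\mathsf P_i\le\KL(\nu\mmid\mu)<\infty$. The normalizing constant of $m_i\propto e^{-H(X^{-i},\cdot)}$ cancels in the difference $\mathsf P_i-\mathsf Q_i$, leaving
\[
\mathsf P_i-\mathsf Q_i=\E\bigl[H(X)-H(X^{-i},Y^i)\bigr]+h(Y^i\mid X^{-i})-h(X^i\mid X^{-i})\,.
\]
Therefore~\eqref{eq:onesided} and~\eqref{eq:entropy} give
\begin{align}\label{eq:almost}
\KL(\nu\mmid\mu)=\E[H(X)-H(Y)]+h(Y)-h(X)\le\sum_{i=1}^N\Bigl(\mathsf P_i-\mathsf Q_i+\frac\eta2\,\E\norm{X^i-Y^i}^2\Bigr)\,.
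\end{align}

\paragraph{Absorbing the transport cost.}
The convex function $\varphi_i$ in Lemma~\ref{lem:coupling}(a) is determined by $X^{-i}$, and its gradient pushes $p_i$ to $q_i$. By Brenier's theorem, the coupling of $X^i$ and $Y^i$ is thus still optimal after conditioning on $X^{-i}$. Put $\kappa\deq\eta\overline C\in(0,1)$. The triangle inequality, Young's inequality and~\eqref{eq:ti} for $m_i$ give
\[
\frac\eta2\,\E\norm{X^i-Y^i}^2=\frac\eta2\,\E\,\Was_2^2(p_i,q_i)\le\frac\eta2\,\E\Bigl[\frac{\Was_2^2(p_i,m_i)}{1-\kappa}+\frac{\Was_2^2(q_i,m_i)}\kappa\Bigr]\le\frac\kappa{1-\kappa}\,\mathsf P_i+\mathsf Q_i\,.
\]
On substituting this into~\eqref{eq:almost}, the terms $\mathsf Q_i$ cancel. Applying~\eqref{eq:lsi} for each $m_i$, we conclude that
\[
\KL(\nu\mmid\mu)\le\frac1{1-\kappa}\sum_{i=1}^N\mathsf P_i\le\frac{\overline C}{2\,(1-\kappa)}\sum_{i=1}^N\E_\nu\Bigl[\bigl\lVert\nabla_{x^i}\log\frac\nu\mu\bigr\rVert^2\Bigr]=\frac{\overline C}{2\,(1-\kappa)}\,\FI(\nu\mmid\mu)\,.
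\]
This proves the proposition. \qed

\subsection{Proof of Theorem~\ref{thm:lsi}}

We verify the hypotheses of Proposition~\ref{prop:criterion} for $H\deq-\log\mu^{1:N}$, with
\[
\eta=\frac{2\beta}{\sigma^2N}\,,\qquad\overline C=\frac{\sigma^2}\lambda\exp\Bigl(\frac{2B^2}{\lambda\sigma^2}\Bigr)\,.
\]
The condition on $N$ says that $\eta\overline C\le1/2$, so the theorem will follow.

\paragraph{The interaction.}
Fix $x,y\in\R^{d\times N}$, and let $\rho_t^i\deq\rho_x+\frac tN\,(\delta_{y^i}-\delta_{x^i})$. Then
\begin{align}\label{eq:ftc}
\F(\rho_{(x^{-i},y^i)})-\F(\rho_x)=\frac1N\int_0^1\bigl(\delta\F(\rho_t^i,y^i)-\delta\F(\rho_t^i,x^i)\bigr)\,\D t\,.
\end{align}
By Assumption~\ref{as:fsmooth}, the function $\delta\F(\rho_t^i,\cdot)-\delta\F(\rho_x,\cdot)$ is Lipschitz with constant $\beta\,\Was_1(\rho_t^i,\rho_x)\le\beta t\,\norm{y^i-x^i}/N$. Replacing $\rho_t^i$ by $\rho_x$ in~\eqref{eq:ftc} and summing over $i$, we get
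\[
\sum_{i=1}^N\bigl(\F(\rho_{(x^{-i},y^i)})-\F(\rho_x)\bigr)\le\int\delta\F(\rho_x,\cdot)\,\D(\rho_y-\rho_x)+\frac\beta{2N^2}\,\norm{y-x}^2\,.
\]
By Assumption~\ref{as:convex}, the integral is at most $\F(\rho_y)-\F(\rho_x)$. Multiplying by $2N/\sigma^2$ gives~\eqref{eq:onesided}, because the separable term $\frac\lambda{\sigma^2}\sum_i\norm{x^i}^2$ contributes equally to its two sides.

\paragraph{The conditional laws.}
By~\eqref{eq:ftc} and Assumption~\ref{as:bounded}, the function $\frac{2N}{\sigma^2}\F(\rho_x)$ is $\frac{2B}{\sigma^2}$-Lipschitz in each particle. In particular, $\mu^{1:N}\in\Pac$, and $H$ is locally Lipschitz with at most quadratic growth. Each conditional law has density proportional to $\exp(-\frac\lambda{\sigma^2}\norm z^2-\psi(z))$ for some $\frac{2B}{\sigma^2}$-Lipschitz function $\psi$ on $\R^d$.

Log-Sobolev inequalities for such one-particle measures are known~\cite{BP24}. For completeness we give a variant of Miclo's regularization argument (see~\cite{BGMZ18}). Let
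\[
\widetilde\psi(z)\deq\sup_{w\in\R^d}\Bigl\{\psi(w)-\frac\lambda{2\sigma^2}\,\norm{z-w}^2\Bigr\}\,,\qquad\text{so that}\qquad0\le\widetilde\psi-\psi\le\sup_{s\ge0}\frac{2Bs-\lambda s^2/2}{\sigma^2}=\frac{2B^2}{\lambda\sigma^2}\,.
\]
The function $\widetilde\psi+\frac\lambda{2\sigma^2}\norm\cdot^2$ is a supremum of affine functions, so $\widetilde\psi+\frac\lambda{\sigma^2}\norm\cdot^2$ is $\frac\lambda{\sigma^2}$-strongly convex. By the Bakry--\'Emery criterion, an $\alpha$-strongly convex potential gives~\eqref{eq:lsi} with constant $1/\alpha$~\cite[Corollary 5.7.2]{BGL14}; non-smooth potentials are covered by mollification. By the Holley--Stroock principle, adding a function of oscillation at most $M$ to the potential multiplies the constant by at most $e^M$~\cite[Proposition 5.1.6]{BGL14}. Hence every conditional law satisfies~\eqref{eq:lsi} with constant $\overline C$. \qed

\section{Calculations for the Gaussian Example}\label{app:gaussian}

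Let $J$ be the $N\times N$ all-ones matrix, and put $s\deq(1+\frac\theta{N-1})^{-1}=1-\mathcal O(1/N)$. In Example~\ref{ex:gaussian}, $\mu^{1:N}$ is a centered Gaussian with covariance
\[
\Bigl(s^{-1}I_N-\frac\theta{N-1}\,J\Bigr)^{-1}\otimes I_d=\Bigl(sI_N+\frac{1+\tau-s}N\,J\Bigr)\otimes I_d\,.
\]
The covariance of $\mu^{1:k}$ therefore has the eigenvalue $s$ with multiplicity $d\,(k-1)$, and the eigenvalue $s+\frac kN\,(1+\tau-s)=1+\frac{\tau k}N+\mathcal O(\frac1N)$ with multiplicity $d$. Relative to the standard Gaussian, an eigenvalue $1+u$ contributes $\frac12\,(u-\log(1+u))$ to $\KL$ and $u^2/(1+u)$ to $\FI$. As $u\to0$, these are asymptotic to $u^2/4$ and $u^2$. The eigenvalues equal to $s$ contribute $\mathcal O(dk/N^2)$ in total. Hence, as $k\to\infty$ with $k/N\to0$,
\[
\KL(\mu^{1:k}\mmid\pi^{\otimes k})\sim\frac{\tau^2dk^2}{4N^2}\,,\qquad\FI(\mu^{1:k}\mmid\pi^{\otimes k})\sim\frac{\tau^2dk^2}{N^2}\,,
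\]
which matches~\eqref{eq:main}.

\end{document}
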